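# A Randomized Barrier Method with Arbitrary Starting Point and Expected Path Length Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider a nonlinear program in $\mathbf R^n$ with continuous data whose infimum can be approached through strictly feasible points. A randomized barrier method is given that may start anywhere and whose sequential programs are solved globally up to a tolerance. If a solution exists, the method produces a sequence that converges almost surely to one, along a path of expected length at most $Cn(D+r)$. Here $D$ is the distance from the starting point to the solution set, $r>0$ is a free parameter and $C$ is an absolute constant. If the solutions lie in the closure of the strictly feasible set, the same is achieved with points that are strictly feasible after finitely many steps. Among methods based on approximate solutions of continuous sequential programs the factor $n$ is optimal, and for $n\ge2$ no deterministic method has such a bound.

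## 1. Introduction

Sequential unconstrained methods replace a constrained program by a sequence of penalty or barrier programs [10]. Gaul and Hartung [11] shifted the barrier so that any point can serve as a start. For continuous data, $\delta$-optimal solutions of their sequential programs become strictly feasible after finitely many steps, and their accumulation points are $\delta$-optimal. They assume that the infimum can be approached through strictly feasible points and that the objective is bounded below on an enlarged feasible set depending on the start. A compact level set is used to obtain accumulation points.

Later results of this generality also concern accumulation points, cf. [4, Thm. 3.5] and [15, Thm. 4.2]. Convergence of the whole sequence is derived from further structure, such as strong convexity [15, Thm. 4.3], uniqueness of the solution selected by a regularizing term [16], or semi-algebraic data [3]. The Kurdyka–Łojasiewicz inequality gives a path of finite length, with a bound depending on the function [1], [6]. Without such structure a central path can oscillate even for a linear objective on a square [5, Cor. 11]. Iteration bounds for nonconvex barrier methods such as [13] concern approximate Fritz John points, which is a different question.

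The method proposed here keeps only the first assumption of [11] and retains the finite entry into the interior. If a solution exists, it also yields convergence to one, with a bound on the expected path length that involves the problem only through $n$ and $D$. No convexity, smoothness, compactness, uniqueness or growth condition is needed. We know of no earlier bound of this kind for nonconvex programs. Section 3 shows that its order cannot be improved.

The tools come from online computation. Randomly perturbed minimization is due to Hannan and to Kalai and Vempala [14]. Lemma 1 is a variant of the known switching estimate for exponential weights, cf. [12]. Combining such estimates over a hierarchy of scales is familiar from metrical task systems [8], and the harmonic sum in our lower bound goes back to [7]. The closest analogue of our bound is for nested *convex* sets in the unit ball, which can be followed deterministically at total cost $O(n)$ [9].

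## 2. The method

Let $f,g_1,\dots,g_m:\mathbf R^n\to\mathbf R$ be continuous, let $\|\cdot\|$ be the Euclidean norm, and put
$$X:=\{x\mid g_i(x)\ge0\ \text{for all } i\},\qquad X^0:=\{x\mid g_i(x)>0\ \text{for all } i\},$$
$$f^*:=\inf_X f\ge-\infty,\qquad S:=\{x\in X\mid f(x)=f^*\},\qquad D:=\operatorname{dist}(x_0,S),$$
where $x_0\in\mathbf R^n$ is the starting point. We assume condition (9) of [11]:
$$X^0\ne\emptyset,\qquad \inf_{X^0}f=f^*. \tag{1}$$
The parameters are $r>0$ and sequences with
$$1\le p_1\le p_2\le\dots\to\infty,\qquad \delta_\mu>0,\quad\sum_\mu\delta_\mu\le1,\qquad 0<s_i(\mu)\le s. \tag{2}$$
The shifts $s_i(\mu)$ may depend on $x_0,\dots,x_{\mu-1}$. A point is a $\delta$-optimal solution for a functional if its value exceeds the infimum over $\mathbf R^n$ by at most $\delta$. Step $\mu=1,2,\dots$ uses four programs.

**The barrier program.** On $X_\mu:=\{x\mid g_i(x)>-s_i(\mu)\text{ for all }i\}$ we take the barrier of [11],
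$$G_\mu(x):=\sum_{i=1}^m\Big[1-p_\mu\ln\Big(1+\frac{g_i(x)}{s_i(\mu)}\Big)\Big]_+^2,$$
and $G_\mu:=\infty$ elsewhere. Let $\theta_\mu(t):=t$ for $t\ge-p_\mu$ and $\theta_\mu(t):=e^{t+p_\mu}-1-p_\mu$ otherwise. Then $\theta_\mu(t)\ge t$ and $\theta_\mu(t)>-p_\mu-1$. The point $x_\mu$ is a $\delta_\mu$-optimal solution for
$$F_\mu(x):=\theta_\mu(f(x))+p_\mu^2G_\mu(x). \tag{3}$$

**The radius program.** Let $u_\mu$ be the least value of $f$ at the feasible points among $x_1,\dots,x_\mu$, and $u_\mu:=\infty$ if there are none. Put
$$P_\mu(x):=p_\mu\Big([f(x)-u_\mu]_+^2+\sum_{i=1}^m[-g_i(x)]_+^2\Big).$$
The point $v_\mu$ is an $r^2$-optimal solution for
$$T_\mu(x):=\|x-x_0\|^2+P_\mu(x). \tag{4}$$
With $R_0:=r$, let $R_\mu$ be the least of the numbers $R_{\mu-1},2R_{\mu-1},4R_{\mu-1},\dots$ satisfying $T_\mu(v_\mu)\le R_\mu^2$.

**The perturbed program.** Put $\rho_0:=1$ and, for $j\ge1$,
$$\rho_j:=2^{-2^j},\qquad \tau_j:=\frac{2^{-j}}{j(j+1)}.$$
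Let $A_j$ be a maximal subset of the closed unit ball with mutual distances greater than $\rho_j$. Every point of the ball is within $\rho_j$ of $A_j$, and a comparison of volumes gives $|A_j|\le(3/\rho_j)^n$. Hence $\ln|A_j|\le 2n2^j$, and
$$\sum_{j\ge1}\tau_j\ln|A_j|\le2n,\qquad \sum_{j\ge1}\frac{\rho_{j-1}}{\tau_j}=4+6+6+\tfrac54+\dots<18,\qquad\sum_{j\ge1}\rho_j<\tfrac13. \tag{5}$$
Let $\xi_{j,a}$ ($j\ge1$, $a\in A_j$) be independent exponential random variables of mean 1, each drawn only once, and let $\xi_j:=\min_a\xi_{j,a}$. With $\varphi(t):=[t-1]_+^2/(2-t)$ for $t<2$ and $\varphi(t):=\infty$ otherwise, define the continuous functions
$$\omega_j(x):=\min_{a\in A_j}\Big\{\varphi\Big(\frac{\|x-a\|}{\rho_j}\Big)+\tau_j\ln\frac{\xi_{j,a}}{\xi_j}\Big\}\in[0,\infty]. \tag{6}$$
The point $z_\mu$ is a $\delta_\mu$-optimal solution for
$$Q_\mu(x):=\frac{P_\mu(x)}{R_\mu^2}+\sum_{j=1}^{\mu}\omega_j\Big(\frac{x-x_0}{R_\mu}\Big), \tag{7}$$
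and $z_0:=x_0$.

**The return program.** The point $w_\mu$ is a $\delta_\mu$-optimal solution for
$$H_\mu(x):=\|x-z_\mu\|^2+p_\mu^2G_\mu(x). \tag{8}$$
Starting from $y_0:=x_0$, we put $y_\mu:=w_\mu$ if $w_\mu\in X^0$ and
$$\|w_\mu-z_\mu\|\le\begin{cases}\frac12\|y_{\mu-1}-z_\mu\|,& y_{\mu-1}\in X^0,\\ r,& y_{\mu-1}\notin X^0.\end{cases} \tag{9}$$
Otherwise $y_\mu:=y_{\mu-1}$.

The programs (3) and (4) do not contain the random numbers, and we require that $x_\mu$ and $v_\mu$ are chosen without reference to them. The points $z_\mu$ and $w_\mu$ may be chosen in any measurable way.

For a sequence $z=\{z_\mu\}$ let $\operatorname{len}(z):=\sum_\mu\|z_\mu-z_{\mu-1}\|$. Let $V_\varepsilon(z)$ be its number of $\varepsilon$-fluctuations, cf. [2]. This is the supremum of all $k$ for which there are $\mu_1<\nu_1\le\mu_2<\nu_2\le\dots\le\mu_k<\nu_k$ with $\|z_{\nu_i}-z_{\mu_i}\|>\varepsilon$ for every $i$.

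**Theorem 1:** Let (1) and (2) hold. Then

(i)

- a) the four programs have solutions of the required accuracy,
- b) $F_\mu$ and $H_\mu$ tend to infinity at the boundary of $X_\mu$,
- c) for $x\in X^0$ we have $F_\mu(x)=f(x)$ for all large $\mu$;

(ii)

- a) if $x'\in X^0$ and $\sigma:=\min_ig_i(x')$, then $x_\mu\in X^0$ whenever
$$p_\mu\ge\max\{|f(x')|+3,\ 1/\ln(1+\sigma/s)\}, \tag{10}$$
- b) $f(x_\mu)\to f^*$, and every accumulation point of $\{x_\mu\}$ lies in $S$;

(iii) $S\neq\emptyset$ if and only if $\{R_\mu\}$ is bounded, and in that case

- a) $\mathbf E\operatorname{len}(z)\le1460\,n(D+r)$, and almost surely $z_\mu$ converges to a point $z^*\in S$,
- b) $\mathbf E\operatorname{len}(y)\le4400\,n(D+r)$, and whenever $z^*\in\operatorname{cl}X^0$ we have $y_\mu\in X^0$ for all large $\mu$ and $y_\mu\to z^*$;

(iv) if $S\ne\emptyset$, $0<\varepsilon\le r$ and $L:=\log_2(8(D+r)/\varepsilon)$, then with an absolute constant $C$
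$$\mathbf E\,V_\varepsilon(z)\le C\,n\,\big(1+\log_2(1+D/r)\big)\,L\,(\log_2L)^2 .$$

The proof uses the following estimate.

**Lemma 1:** Let $A$ be finite, $\tau>0$, and let $\xi_a$ ($a\in A$) be independent exponential variables of mean 1. For $\mu$ in an interval $I$ of positive integers let $b_\mu:A\to[0,\infty)$ be nonrandom and nondecreasing in $\mu$. Let $a_\mu$ be any random element of $A$ that minimizes $b_\mu(a)+\tau\ln\xi_a$ up to $\delta_\mu$. Then the expected number of $\mu$ with $\mu,\mu+1\in I$ and $a_\mu\ne a_{\mu+1}$ is at most
$$\ln|A|+\frac1\tau\Big(\sup_{\mu\in I}\min_ab_\mu(a)+2\sum_{\mu\in I}\delta_\mu\Big).$$

**Proof:** Put $q_\mu(a):=e^{-b_\mu(a)/\tau}$ and $Z_\mu:=\sum_aq_\mu(a)$. Fix $\mu$ and let $\kappa:=e^{-(\delta_\mu+\delta_{\mu+1})/\tau}$. Let $B_a$ be the event
$$\frac{\xi_a}{\kappa\, q_{\mu+1}(a)}<\frac{\xi_c}{q_\mu(c)}\quad\text{for all }c\ne a .$$
Since $q_{\mu+1}\le q_\mu$, on $B_a$ we have $\xi_a/q_\nu(a)<\kappa\,\xi_c/q_\nu(c)$ for $\nu\in\{\mu,\mu+1\}$ and $c\neq a$. Taking logarithms shows that $a$ beats every other element by more than $\delta_\mu+\delta_{\mu+1}$ at both steps. So the $B_a$ are disjoint, and $a_\mu=a_{\mu+1}=a$ on $B_a$.

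The event $B_a$ compares independent exponential variables, so
$$\mathbf P(B_a)=\frac{\kappa q_{\mu+1}(a)}{\kappa q_{\mu+1}(a)+\sum_{c\ne a}q_\mu(c)}\ge\frac{\kappa q_{\mu+1}(a)}{Z_\mu}.$$
Therefore
$$\mathbf P(a_\mu\ne a_{\mu+1})\le1-\frac{\kappa Z_{\mu+1}}{Z_\mu}\le\frac{\delta_\mu+\delta_{\mu+1}}\tau+\ln\frac{Z_\mu}{Z_{\mu+1}}.$$
Sum over $\mu$ and use $e^{-\min_ab_\mu(a)/\tau}\le Z_\mu\le|A|$. ■

**Proof of Theorem 1:** (i): All four functionals are bounded below. $F_\mu$ and $H_\mu$ are finite on $X_\mu\supset X^0\ne\emptyset$, $T_\mu$ is finite everywhere, and $Q_\mu$ is finite at $x_0$. This gives a). At a boundary point of $X_\mu$ some $g_i$ equals $-s_i(\mu)$, so $G_\mu$ tends to infinity there, which gives b). If $x'\in X^0$ and (10) holds, then
$$G_\mu(x')=0,\qquad F_\mu(x')=f(x'), \tag{11}$$
because $s_i(\mu)\le s$ and $f(x')\ge-p_\mu$. This proves c).

(ii): If $g_i(x)\le0$ for some $i$, then $G_\mu(x)\ge1$. Under (10), the equalities (11) give
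$$p_\mu^2G_\mu(x_\mu)<f(x')+\delta_\mu+p_\mu+1\le2p_\mu-1\le p_\mu^2 .$$
Hence $x_\mu\in X^0$. Moreover $f^*\le f(x_\mu)\le F_\mu(x_\mu)\le f(x')+\delta_\mu$. Since $x'\in X^0$ is arbitrary, (1) yields $f(x_\mu)\to f^*$. The rest of b) follows by continuity.

(iii): By (ii), $u_\mu$ decreases to $f^*$. Thus $P_\mu\ge0$ is nondecreasing in $\mu$ and vanishes on $S$. Since $p_\mu\to\infty$, we also have:
$$\text{if }P_\mu(x'_\mu)\text{ is bounded, every accumulation point of }\{x'_\mu\}\text{ lies in }S. \tag{12}$$
The definition of $R_\mu$ gives
$$\|v_\mu-x_0\|\le R_\mu,\qquad P_\mu(v_\mu)\le R_\mu^2. \tag{13}$$
If $\{R_\mu\}$ is bounded, (12) and (13) show that $S\ne\emptyset$. Conversely, if $S\ne\emptyset$, then $T_\mu(v_\mu)\le D^2+r^2$, and so
$$R_\mu\le2(D+r). \tag{14}$$

Let $S\ne\emptyset$ from now on. A *stage* is a maximal interval of steps $\mu\ge1$ on which $R_\mu$ is constant. The stages, the $P_\mu$ and the $v_\mu$ are not random. By (14) there are at most $2+\log_2(1+D/r)$ stages, and their radii sum to at most $4(D+r)$.

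Fix a stage $I$ with radius $R$ and write $\tilde x:=(x-x_0)/R$. For $\mu\in I$ and $j\le\mu$, let $a_{j,\mu}$ be the first element of $A_j$, in a fixed order, that attains the minimum in $\omega_j(\tilde z_\mu)$. Since $Q_\mu(z_\mu)$ is finite,
$$\|\tilde z_\mu-a_{j,\mu}\|<2\rho_j,\qquad\text{and in particular}\quad \|\tilde z_\mu\|<\tfrac32 . \tag{15}$$
Let $N_j$ be the number of $\mu\ge j$ with $\mu,\mu+1\in I$ and $a_{j,\mu}\neq a_{j,\mu+1}$. We claim that
$$\mathbf E N_j\le 5n/\tau_j. \tag{16}$$

First, $\xi_i$ has the same law as $\xi_{i,a}/|A_i|$, so $\mathbf E\ln(\xi_{i,a}/\xi_i)=\ln|A_i|$. The point $\tilde v_\mu$ is nonrandom and lies in the unit ball, hence within $\rho_i$ of some $a\in A_i$. Therefore
$$\mathbf E\,\omega_i(\tilde v_\mu)\le\tau_i\ln|A_i|. \tag{17}$$

Now condition on all $\xi_{i,a}$ with $i\neq j$. For $a\in A_j$ and $\mu\in I$, $\mu\ge j$, put
$$b_\mu(a):=\inf_x\Big\{\frac{P_\mu(x)}{R^2}+\sum_{i\le\mu,\ i\ne j}\omega_i(\tilde x)+\varphi\Big(\frac{\|\tilde x-a\|}{\rho_j}\Big)\Big\}.$$
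These numbers are nonnegative, finite (take $\tilde x=a$), nondecreasing in $\mu$, and independent of the $\xi_{j,a}$. By (6) and (7),
$$b_\mu(a_{j,\mu})+\tau_j\ln\frac{\xi_{j,a_{j,\mu}}}{\xi_j}\le Q_\mu(z_\mu)\le\inf Q_\mu+\delta_\mu=\min_a\Big\{b_\mu(a)+\tau_j\ln\frac{\xi_{j,a}}{\xi_j}\Big\}+\delta_\mu .$$
The term $\tau_j\ln\xi_j$ cancels, so Lemma 1 applies.

Taking $x=v_\mu$ and using (13) and (17), we get
$$\mathbf E\min_ab_\mu(a)\le1+\sum_{i\ne j}\tau_i\ln|A_i|.$$
By monotone convergence the same bound holds for $\mathbf E\sup_\mu\min_ab_\mu(a)$. With (2) and (5) it follows that
$$\mathbf EN_j\le\frac1{\tau_j}\Big(\sum_{i\ge1}\tau_i\ln|A_i|+3\Big)\le\frac{2n+3}{\tau_j},$$
which proves (16).

Let $\mu,\mu+1\in I$. Let $j\le\mu$ be the largest index with $a_{j,\mu}=a_{j,\mu+1}$, and $j:=0$ if there is none. By (15), $\|z_{\mu+1}-z_\mu\|\le4R\rho_j$. Either $j=\mu$, or the step is counted in $N_{j+1}$. So the expected length travelled within the stage is at most
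$$4R\Big(\sum_{\mu\ge1}\rho_\mu+\sum_{j\ge1}\rho_{j-1}\mathbf EN_j\Big)\le4R\big(\tfrac13+90n\big)\le362\,nR,$$
by (5) and (16). The step entering the stage has length at most $3R$, by (15). Summation over the stages gives $\mathbf E\operatorname{len}(z)\le365n\cdot4(D+r)$.

In particular, $z_\mu$ converges almost surely to some $z^*$. In the last stage $\inf Q_\mu$ is nondecreasing, and its expectation is at most $1+2n$ by (5), (13) and (17). Hence it is almost surely bounded, and so is $P_\mu(z_\mu)\le R^2(\inf Q_\mu+1)$. By (12), $z^*\in S$. This proves a).

For b) put $d_\mu:=\|y_\mu-z_\mu\|$ and $d'_\mu:=\|y_{\mu-1}-z_\mu\|$. Then $d_0=0$ and $d'_\mu\le d_{\mu-1}+\|z_\mu-z_{\mu-1}\|$. Consider the inequality
$$\|y_\mu-y_{\mu-1}\|\le3(d'_\mu-d_\mu).$$
It is trivial if $y_\mu=y_{\mu-1}$. If $y_{\mu-1}\in X^0$ is replaced, it follows from $\|y_\mu-y_{\mu-1}\|\le d'_\mu+d_\mu$ and $d_\mu\le d'_\mu/2$. A point $y_{\mu-1}\notin X^0$ is replaced at most once. Then $d_\mu\le r$, and the inequality holds with $4r$ added on the right. Summation gives
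$$\operatorname{len}(y)\le3\operatorname{len}(z)+4r,$$
and with it the stated bound.

Now let $z_\mu\to z^*\in\operatorname{cl}X^0$. For each $x'\in X^0$ and all large $\mu$, (11) yields
$$\|w_\mu-z_\mu\|^2+p_\mu^2G_\mu(w_\mu)\le\|x'-z_\mu\|^2+\delta_\mu .$$
The right side is bounded, so $G_\mu(w_\mu)<1$ and $w_\mu\in X^0$ for large $\mu$. Letting $x'$ approach $z^*$ shows that $\|w_\mu-z_\mu\|\to0$. By (9), for large $\mu$ we have $y_\mu\in X^0$ and $d_\mu\le2\|w_\mu-z_\mu\|$. Thus $y_\mu\to z^*$.

(iv): Let $l$ be the least integer with $2^l\ge L$. Since $L\ge3$, we have $l\ge2$ and $2^l<2L$. By (14), $4\rho_lR_\mu\le\varepsilon$.

Mark the steps $1,\dots,l$, the first step of each stage, and each step $\mu+1$ for which $\mu$ is counted in $N_l$ of its stage. If no step in $(\mu,\nu]$ is marked, then $\|z_\nu-z_\mu\|\le\varepsilon$ by (15). So $V_\varepsilon(z)$ is at most the number of marked steps. By (16) its expectation is at most
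$$l+\big(2+\log_2(1+D/r)\big)\big(1+5n\,2^l\,l(l+1)\big),$$
which implies (iv). ■

**Corollary:** Let (2) hold, and let $X$ be nonempty, compact and equal to $\operatorname{cl}X^0$. Then almost surely the points $y_\mu$ are strictly feasible after finitely many steps and converge to a global solution, and $\mathbf E\operatorname{len}(y)\le4400\,n(D+r)$.

Indeed, (1) holds and $\emptyset\neq S\subset\operatorname{cl}X^0$.

**Remark:** The shifts used in [11] are bounded, so they satisfy (2). An example is $s_i(\mu)=[-g_i(x_{\mu-1})]_++\beta_i(\mu)>0$ with summable $\beta_i(\mu)\ge0$. If all $\beta_i(\mu)$ are positive, then $x_{\mu-1}\in X_\mu$ is an admissible start for (3). If instead $\beta_i(\mu)=0$ for a violated constraint, its violation decreases strictly. The points $v_\mu$ and $x_\mu$ are always admissible starts for (7) and (8), respectively.

### Method

**Step 0:** Choose $x_0$, $r$ and the parameters (2). Put $y_0=z_0=x_0$ and $R_0=r$.

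**Step $\mu$:** Compute $x_\mu$ from (3) and update $u_\mu$. Compute $v_\mu$ from (4) and update $R_\mu$. Draw the numbers $\xi_{\mu,a}$ and compute $z_\mu$ from (7). Compute $w_\mu$ from (8) and update $y_\mu$ by (9).

## 3. Lower bounds

In this section all problems $(f,g)$ are of class $C^\infty$, and $x_0=0$. A *sequential method* works in rounds $t=1,2,\dots$, each consisting of three actions.

1. It submits a continuous function $\Psi:\mathbf R^n\times\mathbf R\times\mathbf R^m\to(-\infty,\infty]$ and a number $\delta>0$, such that $\inf_x\Psi(x,f(x),g(x))$ is finite. It receives a *strict answer*, that is, a point whose value exceeds this infimum by less than $\delta$.
2. It chooses a point $c_t$ and receives the values and all derivatives of $f$ and $g$ at $c_t$.
3. It announces a point $\zeta_t$.

Its choices depend measurably on a random seed and on the earlier replies. A *solver* is a measurable rule assigning a strict answer to $(t,\Psi,\delta)$. The strict answers form an open set, so one solver is given by the first strict answer in a fixed enumeration of $\mathbf Q^n$. We call this the *standard answer*. The method of [11] and that of Section 2 are sequential methods, and with any solver the points $x_\mu,v_\mu$ of Section 2 are nonrandom.

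**Theorem 2:**

(i) Let $g(x)=1-\|x\|^2$. Suppose that a sequential method achieves $\operatorname{dist}(\zeta_t,S)\to0$ almost surely for every $f$ and every solver. Then for each $0<\varepsilon\le1/6$ there are an $f$ and a solver with
$$\mathbf E\,V_\varepsilon(\zeta)\ge\frac n2\ln\frac1{3\varepsilon}.$$
If the method is deterministic, even $V_\varepsilon(\zeta)\ge(3\varepsilon)^{-n}-1$.

(ii) Let $n=m=1$. Suppose that, for every problem with compact $X$ satisfying (1) and every solver, a sequential method almost surely achieves $\zeta_t\in X^0$ for large $t$ and $f(\zeta_t)\to f^*$. Then there are a problem with compact $X=\operatorname{cl}X^0$ and a solver for which $\{\zeta_t\}$ fails to converge with probability at least $1/2$.

In (i) we have $D\le1$ and $\operatorname{len}(\zeta)\ge\varepsilon V_\varepsilon(\zeta)$. The choice $\varepsilon=1/6$ gives $\mathbf E\operatorname{len}(\zeta)\ge n/18$. Letting $\varepsilon\to0$ shows that for $n\ge2$ the path lengths of a deterministic method are unbounded on this class of problems.

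**Lemma 2:** Fix a method, a problem, a solver, a round $T$, a compact set $K$ and $\eta>0$. There are $\alpha>0$ and an event of probability at least $1-\eta$ on which the answers of the first $T$ rounds remain strict for every problem whose data differ from the given ones only on $K$, and there by at most $\alpha$.

**Proof:** Consider one answer $w$, and put $\Phi(x,h):=\Psi(x,(f(x),g(x))+h)$ for $h\in\mathbf R^{1+m}$. Choose $\beta$ with
$$\Phi(w,0)-\delta<\beta<\inf_x\Phi(x,0).$$
By continuity and compactness there is $\alpha>0$ such that, for $\|h\|\le\alpha$, we have $\Phi(w,h)<\beta+\delta$ and $\Phi(x,h)>\beta$ on $K$. So $w$ remains strict. Each seed thus has an $\alpha>0$ that serves the first $T$ rounds, and a small enough fixed $\alpha$ serves a set of seeds of probability at least $1-\eta$. ■

For a problem modified as in Lemma 2, define the *inherited solver* to return the old solver's answer if that is still strict, and the standard answer otherwise. On the event of the lemma the two runs agree through round $T$, unless a value or derivative has been changed at one of $c_1,\dots,c_T$.

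**Proof of Theorem 2:** (i): Let $a_1,\dots,a_N$ be a maximal subset of the open unit ball with mutual distances at least $3\varepsilon$. Then $N\ge(3\varepsilon)^{-n}\ge2$. Let $U_i$ be the set of points of $X^0$ at distance less than $\varepsilon/2$ from $a_i$, and fix a small $\eta>0$.

For $k=1,\dots,N$ we construct an objective $f_k$, a solver, and an index set $J_k$ with $N-k+1$ elements. The minimum of $f_k$ over $X$ will be attained only in $\bigcup_{i\in J_k}U_i$, and on a whole open ball, called a plateau, in each of these $U_i$. Start with $J_1=\{1,\dots,N\}$, the standard solver, and $f_1=-\sum_i\psi_i$. Here $\psi_i$ is a smooth bump with values in $[0,1]$, supported in $U_i$ and equal to 1 on an open ball.

Given $f_k$, choose $T_k>T_{k-1}$ (with $T_0=0$) such that, with probability at least $1-\eta$, we have $\|\zeta_{T_k}-a_i\|<\varepsilon$ for some $i\in J_k$. For one index $i_k\in J_k$ this has probability at least $(1-\eta)/|J_k|$.

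If $k<N$, put $J_{k+1}:=J_k\setminus\{i_k\}$. In each remaining plateau choose a closed ball, in such a way that with probability at least $1-\eta$ none of these balls contains any of $c_1,\dots,c_{T_k}$. This is possible because, among $M$ disjoint balls, one is hit with probability at most $T_k/M$. Obtain $f_{k+1}$ from $f_k$ by subtracting $\alpha$ times a bump supported in each chosen ball, with $\alpha$ from Lemma 2 for $K=X$ and $T=T_k$. Use the inherited solver. Then $f_{k+1}$ has the required form, and runs $k$ and $k+1$ agree through round $T_k$ with probability at least $1-2\eta$.

The final run, for $f_N$, therefore agrees with run $k$ through round $T_k$ with probability at least $1-2N\eta$. In the final run, for $k<N$, with probability at least
$$\frac{1-\eta}{N-k+1}-(4N+1)\eta$$
the point $\zeta_{T_k}$ is at distance less than $\varepsilon$ from $a_{i_k}$, and $\zeta_{T_{k+1}}$ is at distance less than $\varepsilon$ from another $a_i$. In that event $\|\zeta_{T_{k+1}}-\zeta_{T_k}\|>\varepsilon$. Since
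$$\sum_{j=2}^N\frac1j\ge\frac12\sum_{j=1}^{N-1}\frac1j>\frac12\ln N,$$
the first assertion follows for small $\eta$. For a deterministic method each of these $N-1$ events has positive probability and hence occurs, which gives the second.

(ii): Let $f(x)=(x^2-1)^2$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,0]$, equal to $-1$ on $[1,\infty)$, and strictly decreasing in between. Put $h(x):=1/(1-x^2)$. Given numbers $h_1\ge2$ and $h_{k+1}\ge h_k+1$, define for $j\in\{0,1,\dots,\infty\}$
$$g^{(j)}(x):=x\,e^{-h(x)}\prod_{k=1}^{j}\chi(h(x)-h_k)\qquad(|x|<1),$$
$g^{(j)}(\pm1):=0$, and $g^{(j)}(x):=-e^{-1/(x^2-1)}$ for $|x|>1$.

Near each point of $(-1,1)$ the product has at most two nonconstant factors. So every derivative of $g^{(j)}$ there is bounded by a polynomial in $h$ times $e^{-h}$. Hence $g^{(j)}$ is smooth, and all its derivatives vanish at $\pm1$. In every case $X\subset[-1,1]$ and $S=\{-1,1\}$.

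For finite $j$, the set $\operatorname{cl}X^0$ contains $(-1)^j$ but not $-(-1)^j$. So (1) holds, and the hypothesis forces $\zeta_t\to(-1)^j$ almost surely. For $j=\infty$, the function changes sign at each of its zeros in $(-1,1)$, and both $\pm1$ lie in $\operatorname{cl}X^0$. So $X=\operatorname{cl}X^0$.

We choose the $h_k$ inductively, beginning with $g^{(0)}$, the standard solver and $T_{-1}=0$. Put $\eta_j:=2^{-j-4}$. Given run $j$, choose $T_j>T_{j-1}$ such that $|\zeta_{T_j}-(-1)^j|<1/2$ with probability at least $1-\eta_j$. Take $\alpha_j$ from Lemma 2 with $K=[-1,1]$, $T=T_j$ and $\eta=\eta_j$. Then choose $h_{j+1}$ so large that $2e^{-h_{j+1}}\le\alpha_j$ and that, with probability at least $1-\eta_j$, none of $c_1,\dots,c_{T_j}$ lies in
$$W_j:=\{x\mid |x|<1,\ h(x)\ge h_{j+1}\}.$$
For $g^{(j+1)}$ use the inherited solver. Every $g^{(k)}$ with $j<k\le\infty$ differs from $g^{(j)}$ by at most $\alpha_j$, and has the same values and derivatives outside $W_j$.

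For $g^{(\infty)}$ use the following solver. In the rounds $T_{j-1}<t\le T_j$ it returns the answer of the $j$-th solver if that is strict, and the standard answer otherwise. With probability at least $1-3\sum_j\eta_j>1/2$, all the events specified above occur. Then, by induction on $j$, the run for $g^{(\infty)}$ agrees with run $j$ through round $T_j$. So $|\zeta_{T_j}-(-1)^j|<1/2$ for every $j$, and the sequence does not converge. ■

## 4. Conclusion

Under (1) and (2) alone, parts (i) and (ii) of Theorem 1 give the properties proved in [11], with an explicit entry step, with convergence of the values to $f^*$, and without a lower bound on $f$. If a solution exists, part (iii) replaces accumulation points by an almost sure limit, reached along a path of expected length $O(n(D+r))$. By Theorem 2 (i), the factor $n$ is optimal for sequential methods, and for $n\ge2$ such a bound requires randomization. For $D\le r=1$, the fluctuation bound in (iv) is optimal up to a factor of order $(\log L)^2$, whereas deterministic methods can be forced to make about $(3\varepsilon)^{-n}$ fluctuations.

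The strictly feasible sequence $\{y_\mu\}$ is guaranteed to reach the solution $z^*$ only when $z^*\in\operatorname{cl}X^0$. Theorem 2 (ii) explains why it is kept apart from $\{x_\mu\}$: no single sequence can have the properties in Theorem 1 (ii) under (1) and also converge whenever $X=\operatorname{cl}X^0$ is compact.

Our bounds measure the motion of the iterates, not the computational work. As in [11], the sequential programs have to be solved globally up to a tolerance, and the sets $A_j$ are exponentially large in $n$.
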